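# Tight Lower Bounds for Pairing Total and Direct Effects under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

When a faithful Gaussian causal network is known only up to Markov equivalence, the total and direct effects of a treatment on a response range over a finite set of pairs. The differences within the pairs are the possible indirect effects. Liu et al. (2020a) find this set by local enumeration. We ask how much enumeration can be avoided when the essential graph and the exact covariance matrix are given.

Let $\omega$ be the size of the largest undirected clique containing the treatment or the response, and set aside the networks in which the response is a parent of the treatment. We first compute the sharp interval for the indirect effect in time $2^\omega$, up to a polynomial factor. We also show that subtracting the separate sharp bounds on the total and direct effects gives an interval at most three times as long.

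Our main result is that both constants are optimal under the Strong Exponential Time Hypothesis. No algorithm with running time $2^{(1-\varepsilon)\omega}$ achieves the factor $3-\varepsilon$, even if it is given the separate bounds. Under the same hypothesis, deciding whether a negative indirect effect is possible remains equally hard for well-conditioned covariance matrices whose partial correlations are all at least inverse polynomial in size.

**Keywords:** causal networks, Markov equivalence, direct effects, indirect effects, fine-grained complexity

## 1. Introduction

An observational study of mediation asks how much of the effect of a treatment $X$ on a response $Y$ passes through other variables. In a linear Gaussian model on a directed acyclic graph (DAG), this indirect effect is the total effect minus the direct effect. Observational data usually determine only a Markov equivalence class of DAGs. To bound the indirect effect, one must then know which total effects occur together with which direct effects.

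The IDA method of Maathuis et al. (2009) lists the possible total effects. Liu et al. (2020b) and Guo and Perković (2021) remove redundant entries from the list, but their worst-case running times remain exponential. Liu et al. (2020a) introduced the problem of finding the possible *pairs* of total and direct effects. They observed that the Cartesian product of two IDA lists contains pairs that occur in no DAG, and they gave a local criterion for the pairs of parent sets that do occur. On a clique of size $\omega$, their Algorithm 6 examines $4^{\omega-2}$ configurations and keeps $3^{\omega-2}$.

The length of this list does not show that questions about it are hard. An equivalence class can contain $\omega!$ DAGs, yet these can be counted and sampled in polynomial time (Wienöbst et al., 2023). There are also simple sufficient conditions under which a regression coefficient keeps its sign over all adjustment sets (Knaeble and Dutter, 2015).

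The closest lower bounds known to us concern other tasks. Franquesa Monés et al. (2026) show that learning the essential graph takes a number of independence tests exponential in its undirected clique size, which says nothing once the graph is known. Foster et al. (2015) and Gupte and Vaikuntanathan (2021) prove hardness of finding a sparse regression that fits well. Coxson (1994) proves that positivity of all principal minors of a general matrix is co-NP-complete. We know of no published lower bound on the time needed to bound Gaussian effects over a given class of DAGs.

In this paper we determine the optimal exponential rate for the indirect effect, assuming the Strong Exponential Time Hypothesis (SETH). The base 4 can be lowered to 2 (Theorem 4). The Cartesian product loses at most a factor of 3 in the length of the interval (Proposition 6). Under SETH there is no trade-off between these two methods: any fixed improvement of the factor 3 already requires base 2 (Corollary 8).

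This last statement follows from a general lower bound (Theorem 7). When $X-Y$ is undirected, certain points of the Cartesian product are always possible pairs. For every other point, deciding even approximately whether it is possible requires base 2. We also prove a lower bound for the sign of the indirect effect on well-conditioned inputs (Theorem 9).

Section 2 fixes the notation. Section 3 states the results, Section 4 illustrates the hard instances, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. Notation and Definitions

An *instance* consists of an essential graph $G^*$ on $p$ vertices, two vertices $X$ and $Y$, and a rational positive definite matrix $\Sigma$. The distribution $N(0,\Sigma)$ is Markov and faithful to the DAGs represented by $G^*$. We assume that $Y\to X$ is not an edge of $G^*$, since otherwise all effects vanish.

We write $ne(X)$ for the vertices joined to $X$ by undirected edges, and $\omega$ for the largest size of an undirected clique containing $X$ or $Y$. The notation $O^*(\cdot)$ hides a polynomial in the length of the input.

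We use the following facts from Andersson et al. (1997). The chain components of $G^*$ are chordal, and vertices in one component have the same parents in $G^*$. The DAGs of the class are obtained by orienting each component independently, without cycles or v-structures. Every undirected chordal graph is an essential graph.

Let $\sigma_{UV\cdot S}$ be the covariance of $U$ and $V$ given the variables in $S$. The coefficient of $X$ in the regression of $Y$ on $X$ and $S$ is
$$\beta(S)=\sigma_{XY\cdot S}/\sigma_{XX\cdot S}.$$
In a DAG with $Y\notin pa(X)$, the total effect is $TE=\beta(pa(X))$. The direct effect is $DE=\beta(pa(Y)\setminus\{X\})$ if $X\to Y$, and is zero otherwise. The indirect effect is $IE=TE-DE$.

**Definition 1 (Pair set)** *The pair set $\mathcal P$ consists of the pairs $(TE,DE)$ of the DAGs in the class with $Y\notin pa(X)$.*

The omitted DAGs exist only when $X-Y$ is undirected, and they contribute only $(0,0)$. By Proposition 6, zero is then a possible indirect effect anyway. All ranges of effects below refer to $\mathcal P$.

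**Definition 2 (Sharp and Cartesian intervals)** *The marginal bounds are the minima and maxima of $TE$ and of $DE$. The sharp interval and the Cartesian interval are*
$$I=[\min IE,\ \max IE],\qquad I^\times=[\min TE-\max DE,\ \max TE-\min DE].$$

Thus $I\subseteq I^\times$. We write $|I|$ for the length of $I$. Two finite sets are *$\eta$-close* if each point of either set is within $\eta$ of a point of the other in the maximum norm.

SETH (Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas on $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$. Our reductions are deterministic. Hence the randomized form of SETH gives the same bounds for randomized algorithms.

## 3. The Cost of Pairing Total and Direct Effects in a Markov Equivalence Class

Section 3.1 gives two upper bounds, and Section 3.2 gives the matching lower bounds.

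### 3.1. Two Approaches for Bounding the Indirect Effect

If $X\to Y$ in $G^*$, or if $X$ and $Y$ are nonadjacent, then $\mathcal P$ is a Cartesian product (Liu et al., 2020a, Section 3.2.2). So suppose that $X-Y$ lies in a chain component $H$, whose common parent set is $P$.

For $S\subseteq ne(X)\setminus\{Y\}$ and $T\subseteq ne(Y)\setminus\{X\}$, call $(S,T)$ *valid* if some DAG of the class has
$$pa(X)=P\cup S,\qquad pa(Y)=P\cup T\cup\{X\}.$$
Let $D_T$ be the connected component of $Y$ in $H$ after deleting $T\cup\{X\}$. The next lemma recasts Theorem 6 of Liu et al. (2020a) in a form suited to optimization.

**Lemma 3** *The pair $(S,T)$ is valid if and only if $S$ and $T\cup\{X\}$ are cliques and $S\cap D_T=\emptyset$.*

For each $T$, the best $S$ can therefore be read from tables computed in advance. Algorithm 1 builds these tables by the standard recursion over subsets (see Björklund et al., 2007).

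**Algorithm 1** The sharp interval when $X-Y$ is undirected

**Input:** An instance. **Output:** The interval $I$.

1. List the maximal cliques of $H$ containing $X$. Delete $X$ and $Y$ from them to obtain $C_1,\dots,C_r$.
2. For each $i$ and each $S\subseteq C_i$, in order of size, let $\mathrm{lo}_i(S)$ be the minimum of $\beta(P\cup S)$ and the values $\mathrm{lo}_i(S\setminus\{V\})$ for $V\in S$. Define $\mathrm{hi}_i(S)$ in the same way with maxima.
3. For each $T$ contained in some $C_j\cap ne(Y)$, record
$$\min_i \mathrm{lo}_i(C_i\setminus D_T)-\beta(P\cup T)\quad\text{and}\quad\max_i \mathrm{hi}_i(C_i\setminus D_T)-\beta(P\cup T).$$
4. Return the smallest and the largest recorded values.

**Theorem 4** *The sharp interval of every instance can be computed in time $O^*(2^\omega)$.*

The second approach is to report $I^\times$. Its accuracy is controlled by certain pairs that are always possible.

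**Definition 5 (Admissible set)** *A finite set $\mathcal A\subset\mathbb R^2$ is admissible with center $a_0$ if $(a_0,a_0)\in\mathcal A$ and, whenever $(a,b)\in\mathcal A$, both $(a_0,b)$ and $(b,b)$ belong to $\mathcal A$.*

**Proposition 6** *If $X-Y$ is undirected, then $\mathcal P$ is admissible with center $\beta(P)$. For every instance, $|I^\times|\le 3|I|$.*

**Example 1** *The set $\{(0,0),\pm(0,1),\pm(1,1),\pm(2,1)\}$ is admissible with center $0$. It gives $I=[-1,1]$ and $I^\times=[-3,3]$.*

The construction for Theorem 7 also shows, without SETH, that every admissible set of rational points is a limit of pair sets. Hence the constant 3 in Proposition 6 cannot be lowered.

### 3.2. Lower Bounds for All Algorithms

Our main theorem shows that any point not forced by admissibility is hard to detect.

**Theorem 7** *Let $\mathcal A\subsetneq\mathcal B\subset\mathbb Q^2$ be admissible sets with a common center and the same set of second coordinates. Fix $\varepsilon>0$ and any sufficiently small $\eta>0$. Under SETH, no algorithm with running time $O^*(2^{(1-\varepsilon)\omega})$ distinguishes instances with $\mathcal P$ $\eta$-close to $\mathcal A$ from instances with $\mathcal P$ $\eta$-close to $\mathcal B$.*

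*For some constant $c$ depending on these data, this holds even if $G^*$ is undirected, $p=O(\omega)$, and the eigenvalues of $\Sigma$ lie in $[p^{-c},p^c]$.*

The sets $\mathcal A$ and $\mathcal B$ are fixed. The difficulty therefore comes neither from a long output nor from a demand for high accuracy.

**Corollary 8** *Assume SETH and fix $0<\varepsilon<1$. None of the following tasks can be done in time $O^*(2^{(1-\varepsilon)\omega})$.*

1. *Given an instance and its exact marginal bounds, return an interval that contains $I$ and has length at most $(3-\varepsilon)|I|$.*
2. *Given that the sets of total effects and of direct effects are both $0.01$-close to $\{1,2\}$, distinguish $\min IE\ge-0.01$ from $\min IE\le-0.99$.*
3. *Distinguish $\min TE\ge0.99$ from $\min TE\le-0.99$.*

Part 1 matches Theorem 4 and Proposition 6 at the same time. Part 3 shows that base 2 is also optimal for the bounds reported by IDA.

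The instances behind Theorem 7 contain nearly collinear variables. For the exact sign of the indirect effect, a second construction avoids this. Its marginal bounds can be read from two regressions, so all of the difficulty lies in the pairing.

**Theorem 9** *Under SETH, for every $\varepsilon>0$ there is a constant $c$ such that no algorithm with running time $O^*(2^{(1-\varepsilon)p})$ distinguishes $\min IE=0$ from $\min IE\le-p^{-c}$. This holds even for instances with all of the following properties.*

1. *The graph $G^*$ is complete, so $\omega=p$.*
2. *The matrix $\Sigma$ is a correlation matrix with eigenvalues in $[0.89,1.11]$, and its entries have a common denominator at most $p^c$.*
3. *Every partial correlation has absolute value at least $p^{-c}$.*
4. *The total and direct effects lie in $[0.09,0.11]$. Both are maximized by adjusting for nothing, and minimized by adjusting for all other variables.*

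## 4. Illustration of the Hard Instances

This section is informal and is not used in the proofs.

### 4.1. One Block: A Toy Example

Let $\pi(x)=Nx^2+c_1x+c_0$ have independent Gaussian coefficients. Take the covariates $Z_w=\pi(-w)$ for $w=1,2,3,4$, and put $W=c_0-6N$.

One covariate does not determine $W$. Two covariates $Z_v,Z_w$ determine $c_0-vwN$ but not $N$, so they determine $W$ exactly when $vw=6$. Three covariates determine $N$.

Now let $X=\kappa W+N+\text{noise}$ with $\kappa$ large, and let $M=2N+\text{noise}$. Regress $M$ on $X$ and some of the covariates. If $W$ is undetermined, it swamps $X$, and the coefficient of $X$ is near zero. If $N$ is determined, the coefficient is zero. Only the adjustment set $\{Z_2,Z_3\}$ gives a coefficient that survives as $\kappa$ grows.

### 4.2. From One Block to a Formula

A tight bound allows only about one covariate for each Boolean variable, so the clauses cannot have vertices of their own. We instead link many blocks by adding the constant term of one polynomial to the leading coefficient of another. The product $vw$ becomes a sum over paths of blocks, and the digits of this sum count the violated clauses. The sum also has many irrelevant digits. It takes only polynomially many values, however, so we can try all of them.

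Polynomial values are used as shares in the manner of Shamir (1979), and a related use of the moment curve appears in Khachiyan (1995). Packing data into digits and trying all possible values is a device used by Abboud et al. (2014) and Williams (2018). The proof of Theorem 9 uses the expansion of Gaussian covariances in walks (Malioutov et al., 2006).

## 5. Conclusions and Discussions

For bounding the indirect effect, the enumeration of Liu et al. (2020a) can be improved to time $O^*(2^\omega)$. Under SETH the base cannot be reduced further. Moreover, no algorithm with a smaller base has a better constant-factor guarantee than the Cartesian interval, even when it is given the marginal bounds.

The lower bounds are conditional and concern the worst case. They do not conflict with the good performance of local methods on graphs with small cliques. The two constructions also have different strengths. Theorem 7 has a constant gap and a polynomial condition number, while Theorem 9 has a bounded condition number and an inverse polynomial gap. We do not claim both strengths at once.

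## Appendix A. Detailed Proofs

### A.1. The Upper Bounds

**Proof of Lemma 3** Suppose that $(S,T)$ is valid. The orientation of $H$ has no v-structures, so $S$ and $T\cup\{X\}$ are cliques. Each vertex of $D_T\setminus\{Y\}$ is joined to $Y$ by a chordless path in $D_T$. The first edge points away from $Y$, and the absence of v-structures forces the same direction on every later edge. Thus $D_T$ consists of descendants of $X$, and is disjoint from $S$.

For the converse, call an ordering *perfect* if the earlier neighbors of each vertex form a clique. In a chordal graph, any ordering of a clique extends to a perfect ordering by maximum cardinality search (Tarjan and Yannakakis, 1984).

Take a perfect ordering of $H-D_T$ that starts with $S$ and then $X$. Take a perfect ordering of the subgraph on $T\cup\{X\}\cup D_T$ that starts with $T\cup\{X\}$ and then $Y$. Append $D_T$ to the first ordering, in the order given by the second. All outside neighbors of $D_T$ lie in $T\cup\{X\}$, so the result is perfect. Orienting $H$ along it gives the required parent sets. ∎

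**Proof of Theorem 4** Suppose that $X-Y$ is undirected. The sets $T$ in Step 3 are exactly those for which $T\cup\{X\}$ is a clique. By Lemma 3, the sets $S$ valid with $T$ are the subsets of the sets $C_i\setminus D_T$. By induction, $\mathrm{lo}_i(S)$ and $\mathrm{hi}_i(S)$ are the extremes of $\beta(P\cup S')$ over $S'\subseteq S$. Hence Algorithm 1 is correct. A chordal graph has at most $p$ maximal cliques, and they can be listed in polynomial time. This gives the time bound.

In the other cases $I=I^\times$. The possible parent sets of a vertex are obtained by adding a clique of its undirected neighbors to its parents in $G^*$. So the marginal bounds take $O(p2^\omega)$ regressions. ∎

**Proof of Proposition 6** We may assume that $X-Y$ is undirected. By Lemma 3, $(\emptyset,\emptyset)$ is valid, and if $(S,T)$ is valid then so are $(\emptyset,T)$ and $(T,T)$. This proves admissibility.

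For every possible direct effect $b$ we have $\beta(P)-b\in I$. So the direct effects span a length of at most $|I|$. Since $TE=DE+IE$, the total effects span a length of at most $2|I|$. The sum of these two lengths is $|I^\times|$. ∎

### A.2. Encoding a Formula in a Regression Coefficient

We use the sparsification lemma in the following form.

**Lemma 10 (Impagliazzo et al., 2001; Impagliazzo and Paturi, 2001)** *For every $k$ and $\varepsilon'>0$ there is a constant $\Delta$ with the following property. In time $O^*(2^{\varepsilon' n})$, a $k$-CNF formula on $n$ variables can be written as a disjunction of at most $2^{\varepsilon' n}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

Let $\varphi$ be such a sparse formula on $[n]=\{1,\dots,n\}$. Identify an assignment with its set $S$ of true variables. Expand the number of violated clauses as a multilinear polynomial,
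$$u(S)=u_0+\sum_{J\ne\emptyset} u_J\,\mathbf 1[J\subseteq S]. \tag{1}$$
Call $J$ a *term* if $u_J\neq0$. Each term has $|J|\le k$ and an integer coefficient with $|u_J|\le\Delta$. Each variable lies in at most $2^k\Delta$ terms.

Suppose that $[n]$ is partitioned into blocks of size $m$. Implied constants may depend on $k$, $\Delta$ and $m$. Put $Q=Cn$ for a sufficiently large integer constant $C$, and put $t=1/Q$.

**Lemma 11** *In polynomial time one can construct an acyclic digraph on the blocks, with degrees and path lengths $O(1)$, an integer $E=O(1)$, and weights $w_i\in(0,t^2]$, distinct within each block, with the following property. For $S$ meeting every block, define*
$$h_B(S)=\prod_{i\in S\cap B}w_i,\qquad \Phi(S)=\sum_{\Gamma}\prod_{B\in\Gamma}h_B(S),$$
*where $\Gamma$ ranges over all directed paths, including single blocks. Then $w_i$, $h_B(S)$ and $\Phi(S)$ are integer multiples of $t^E$ in $(0,1)$. Moreover, $u(S)=\hat u(\Phi(S))$ for a function $\hat u$ computable in polynomial time.*

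**Proof** Join two blocks if some term meets both. This graph has bounded degree. Greedily give each block one of $O(1)$ integer *levels*, so that blocks at distance one or two have different levels. Direct each edge toward the higher level.

A directed path is then determined by its first block and its set of levels. In particular, there are $O(n)<Q$ paths. The blocks met by a term are pairwise adjacent, so they form a directed path.

The *address* of a variable is the level of its block together with its position in the block. The *type* of a block $B$ records its level and, for each term whose lowest block is $B$, the coefficient and the addresses of that term. There are $O(1)$ types. Number the pairs (type, position) by $1,2,\dots$. Put $e_i=2^j$ if variable $i$ has pair number $j$, and put $w_i=t^{e_i}$. Let $E$ be the sum of the distinct values of $e_i$.

The variables on a path $\Gamma$ have distinct exponents. The contribution of $\Gamma$ to $\Phi(S)$ is therefore $t^e$ with $2\le e\le E$. The binary expansion of $e$ determines the addresses of the true variables on $\Gamma$. Since $S$ meets every block, it also determines the types of all blocks of $\Gamma$.

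The terms that meet exactly the blocks of $\Gamma$ are those recorded at its first block whose set of levels equals that of $\Gamma$. Their total contribution to (1) is therefore a function $\psi(e)$ of $e$ alone. We tabulate $\psi$ by examining the $O(1)$ assignments on each path, and set it to zero on exponents that do not occur.

Finally, the coefficient $d_e$ of $t^e$ in the base-$Q$ expansion of $\Phi(S)$ is the number of paths contributing $t^e$. Hence $u(S)=u_0+\sum_e\psi(e)d_e$, and this formula defines $\hat u$. ∎

Now fix integers $r_B\in\{1,\dots,m\}$ and a multiple $\tau\in(0,1)$ of $t^E$. Call $S$ a *hit* if $|S\cap B|=r_B$ for every block $B$ and $\Phi(S)=\tau$.

**Lemma 12** *In polynomial time one can construct a rational covariance matrix for Gaussian variables $X,M,Z_1,\dots,Z_n$ with the following properties. Its eigenvalues lie between $n^{-O(1)}$ and $n^{O(1)}$, $\operatorname{Var}M=5$, and $\operatorname{Var}X\ge(1/t-1)^2$. Uniformly over $S\subseteq[n]$, the coefficient of $X$ in the regression of $M$ on $X$ and $Z_S$ is*
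$$\gamma(S)=\mathbf 1[S\text{ is a hit}]+O(t).$$

**Proof** Take independent standard normal variables $N,N',N''$, $g_i$ for $i\in[n]$, and $\xi_{B,j}$ for each block $B$ and $0\le j<r_B$. Put $c_{B,j}=t\xi_{B,j}$ and $\zeta=t^{Em+E+5}$. Define
$$\Lambda_B=N+\sum_{B'\to B}c_{B',0},\qquad \pi_B(x)=\Lambda_Bx^{r_B}+\sum_{j<r_B}c_{B,j}x^j,$$
$$W=\sum_Bc_{B,0}-\tau N,\qquad U=t^{-E-3}W+N.$$
The observed variables are
$$Z_i=\pi_B(-w_i)+\zeta g_i\quad(i\in B),\qquad X=U+N',\qquad M=2N+N''.$$
Each has its own independent noise of variance at least $\zeta^2$, and all variances are $n^{O(1)}$. This gives the eigenvalue bounds.

Write $\operatorname{sd}_S$ for standard deviation given $Z_S$. This is a seminorm. By the Cauchy–Schwarz inequality,
$$\gamma(S)=\frac{2\operatorname{Cov}(N,U\mid Z_S)}{1+\operatorname{sd}_S(U)^2},\qquad |\gamma(S)|\le\min\Big\{\operatorname{sd}_S(N),\ \frac2{\operatorname{sd}_S(U)}\Big\}. \tag{2}$$

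We use two further observations. First, $\operatorname{sd}_S(\pi_B(-w_i))\le\zeta$ for $i\in S\cap B$. Second, regard every variable as a linear form in the standard normals. If $v\ne0$ is a vector of values for the normals with $Z_i(v)=0$ for all $i\in S$, then every linear form $L$ satisfies
$$\operatorname{sd}_S(L)\ge|L(v)|/\|v\|. \tag{3}$$
Indeed, the residual of $L$ on $Z_S$ also takes the value $L(v)$ at $v$. All vectors $v$ below have $N'=N''=g_i=0$.

*Case 1: $|S\cap B|>r_B$ for some $B$.* Distinct weights differ by at least $t^E$. Lagrange interpolation therefore expresses $\Lambda_B$ through $r_B+1$ values $\pi_B(-w_i)$, $i\in S\cap B$, with coefficients at most $t^{-Em}$ in absolute value. Hence $\operatorname{sd}_S(\Lambda_B)=O(t)$. The difference $\Lambda_B-N$ has standard deviation $O(t)$. So $\operatorname{sd}_S(N)=O(t)$, and (2) gives $\gamma(S)=O(t)$.

*Case 2: $|S\cap B|\le r_B$ for all $B$, with strict inequality for some $B_0$.* For each $B\ne B_0$, extend $S\cap B$ to a set $S_B\subseteq B$ of size $r_B$. Set $N=0$. In order of level, choose the coefficients so that
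$$\pi_{B_0}(x)=\prod_{i\in S\cap B_0}(x+w_i),\qquad \pi_B(x)=\Lambda_B\prod_{i\in S_B}(x+w_i)\quad(B\ne B_0).$$
This is consistent, because all blocks below $B_0$ receive the zero polynomial, and so $\Lambda_{B_0}=0$.

All coefficients are nonnegative. They are $O(1)$, since degrees and path lengths are bounded. The resulting vector satisfies $Z_S(v)=0$, $W(v)\ge t^E$ and $\|v\|=O(\sqrt n/t)\le t^{-2}$. By (3), $\operatorname{sd}_S(W)\ge t^{E+2}$, so $\operatorname{sd}_S(U)\ge1/t-1$. Again $\gamma(S)=O(t)$. Taking $S=\emptyset$ gives the bound on $\operatorname{Var}X$.

*Case 3: $|S\cap B|=r_B$ for all $B$.* The polynomial $\pi_B(x)-\Lambda_B\prod_{i\in S\cap B}(x+w_i)$ has degree less than $r_B$. Interpolating it at zero gives
$$c_{B,0}=h_B(S)\Lambda_B+\sum_{i\in S\cap B}\ell_i\,\pi_B(-w_i),\qquad|\ell_i|\le t^{-Em}.$$
Substituting repeatedly along the arcs, we obtain
$$W=(\Phi(S)-\tau)N+\sum_B\sum_{i\in S\cap B}\ell_i'\,\pi_B(-w_i),\qquad \ell_i'=O(t^{-Em}). \tag{4}$$

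Choose $v$ with $N=1$ and $\pi_B(x)=\Lambda_B\prod_{i\in S\cap B}(x+w_i)$ for all $B$. Then $Z_S(v)=0$ and every $c_{B,j}(v)$ is $O(t^2)$. Thus $\|v\|^2=1+O(nt^2)=1+O(t)$. By (4), $W(v)=\Phi(S)-\tau$.

If $\Phi(S)\ne\tau$, then (3) gives $\operatorname{sd}_S(W)\ge t^E/2$, and (2) gives $\gamma(S)=O(t)$.

If $\Phi(S)=\tau$, then (4) gives $\operatorname{sd}_S(W)=O(n\zeta t^{-Em})=O(t^{E+4})$. Hence $\operatorname{sd}_S(U-N)=O(t)$. By (3), $1\ge\operatorname{sd}_S(N)\ge1-O(t)$. The identity in (2) now gives $\gamma(S)=1+O(t)$. ∎

### A.3. The Main Lower Bound

We first show how to enforce faithfulness.

**Lemma 13** *Let $H$ be a chordal graph on $p\ge2$ vertices with adjacency matrix $A_H$, and put $K_0=p\,\mathrm{Id}-A_H$. Let $K$ be a rational positive definite matrix that vanishes at the nonedges of $H$. In polynomial time one can find $\lambda\in(0,2^{-p}]$ such that $(K+\lambda K_0)^{-1}$ is Markov and faithful to the DAGs with essential graph $H$.*

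**Proof** In these DAGs, d-separation coincides with separation in $H$. The covariance matrix given $S$ is the inverse of the submatrix of $K+\lambda K_0$ on the complement of $S$. So $\sigma_{ij\cdot S}=0$ whenever $S$ separates $i$ from $j$.

Otherwise, consider the corresponding cofactor as a polynomial in $\lambda$. Its top coefficient is the same cofactor for $K_0$. That cofactor is nonzero, because the inverse of the submatrix of $K_0$ is $\sum_{\ell\ge0}p^{-\ell-1}A_{H-S}^\ell$, whose $(i,j)$ entry is positive.

After clearing denominators, all these polynomials have integer coefficients bounded by $2^s$, where $s$ is computable and polynomial in the input length. Their nonzero roots have modulus at least $1/(1+2^s)$. Take $\lambda=2^{-s-p}$. ∎

**Proof of Theorem 7** Let $a_0$ be the common center. Implied constants may now also depend on $\mathcal B$.

*Step 1: the branches.* We build one branch for each $(a,b)\in\mathcal B$ with $a\ne a_0$. If $(a,b)\notin\mathcal A$, we call the branch *hard* and start from the variables of Lemma 12. If $(a,b)\in\mathcal A$, we call it *easy* and start from a single covariate $Z$, independent of $N,N',N''$, with
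$$X=Z+N+N',\qquad M=2N+N''.$$
We choose $\operatorname{Var}Z$ so that $X$ has the same variance as in Lemma 12. An easy branch then has $\gamma(\emptyset)=O(t)$ and $\gamma(\{Z\})=1$.

In each branch, replace $M$ by $M-\gamma(\emptyset)X$. Now $M$ is independent of $X$ and has variance at most 5, and every $\gamma(S)$ has changed by $O(t)$.

For the $j$th branch, with point $(a,b)$ and covariate set $Z^{(j)}$, define
$$M_j=(a-a_0)M+(a_0-b)X,$$
$$Y=bX+M_j+\nu_j=a_0X+(a-a_0)M+\nu_j. \tag{5}$$
Here $\nu_j$ is independent Gaussian noise. We choose its variance, which is at least 1, so that
$$\operatorname{Var}(Y-a_0X)=1+5\max_{(a',b')\in\mathcal B}(a'-a_0)^2.$$
The law of $(X,Y)$ is then the same in every branch.

*Step 2: the instance.* Join the branches by making them conditionally independent given $(X,Y)$. The joint density factorizes over the chordal graph $H$ with cliques
$$\{X,Y,M_j\}\quad\text{and}\quad\{X,M_j\}\cup Z^{(j)}.$$
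Here $\omega=n+2$ and $p=O(n)$.

All variances are $n^{O(1)}$. The joint precision matrix is the sum of the branch precision matrices, padded with zeros, minus a nonnegative multiple of the precision matrix of $(X,Y)$. Each branch precision matrix has norm $n^{O(1)}$, since the changes of variables in Step 1 have bounded inverses. The joint eigenvalues therefore lie between $n^{-O(1)}$ and $n^{O(1)}$.

Apply Lemma 13 to obtain an instance with $G^*=H$. The perturbation is exponentially small. It preserves the eigenvalue bounds and changes all regression coefficients by $o(1)$, uniformly.

*Step 3: the pair set.* The vertices $M_j$ are pairwise nonadjacent. By Lemma 3, the valid pairs are $(\emptyset,\emptyset)$ and the pairs $(S,\{M_j\})$ with $S\subseteq Z^{(j)}\cup\{M_j\}$. By (5), their effects before the perturbation are as follows.

| Valid pair | $(TE,DE)$ |
|---|---|
| $(\emptyset,\emptyset)$ | $(a_0,a_0)$ |
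| $(S,\{M_j\})$ with $M_j\in S$ | $(b,b)$ |
| $(S,\{M_j\})$ with $M_j\notin S$ | $(a_0+(a-a_0)\gamma(S),\ b)$ |

Up to $o(1)$, each branch thus contributes $(a_0,b)$ and $(b,b)$. Both points lie in $\mathcal A$, because $b$ is a second coordinate of $\mathcal A$. An easy branch also contributes $(a,b)$. A hard branch does so exactly when a hit exists.

Every point of $\mathcal A$ is obtained. In particular, a point $(a_0,b)$ with $b\ne a_0$ comes from the branch of $(b,b)$. So for large $n$, the pair set is $\eta$-close to $\mathcal B$ if a hit exists, and $\eta$-close to $\mathcal A$ otherwise. Using only the easy branches proves the claim made after Example 1.

*Step 4: the running time.* Suppose that the algorithm in the theorem exists, where we may assume $\varepsilon<1$. Take $k$ from SETH for $\varepsilon/3$. Choose $m$ so large that
$$\frac m{m-1}\Big(1-\varepsilon+\frac{\log_2m}m\Big)\le1-\frac{3\varepsilon}4.$$

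Given a $k$-CNF formula on $n_0$ variables, apply Lemma 10 with $\varepsilon'=\varepsilon/4$. Split the variables into $\lceil n_0/(m-1)\rceil$ groups of size at most $m-1$. Fill each group up to size $m$ with dummy variables. This gives $n\le mn_0/(m-1)+m$ variables.

For each sparse formula, run the algorithm on the instance above for every choice of $(r_B)$ and every $\tau$ with $\hat u(\tau)=0$. There are at most $m^{n/m}Q^E$ choices.

A hit for any such choice satisfies the formula, by Lemma 11. Conversely, a satisfying assignment with all dummy variables true meets every block, so it is a hit for some choice. We thus decide satisfiability in time
$$O^*\big(2^{\varepsilon n_0/4}\,m^{n/m}\,2^{(1-\varepsilon)n}\big)\le O^*\big(2^{(1-\varepsilon/2)n_0}\big).$$
This contradicts the choice of $k$. ∎

**Proof of Corollary 8** For part 1, let $\mathcal A$ be the set in Example 1, and take
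$$\mathcal B=\mathcal A\cup\{\pm(2-\varepsilon/4,\,-1)\},\qquad\eta=\varepsilon/16.$$

The reduction can supply the exact marginal bounds in polynomial time. There are only $O(1)$ possible direct effects. The total effects in hard branches have absolute value at most $2-\varepsilon/4+\eta<2-\eta$. So the extreme total effects occur among the $O(1)$ parent sets of the easy branches.

If $\mathcal P$ is $\eta$-close to $\mathcal A$, the returned interval has length at most $(3-\varepsilon)(2+4\eta)\le6-5\varepsilon/4$. If $\mathcal P$ is $\eta$-close to $\mathcal B$, the returned interval has length at least $6-\varepsilon/2-4\eta=6-3\varepsilon/4$. The length distinguishes the two cases, and Step 4 above applies.

For part 2, take $\mathcal A=\{(2,2),(2,1),(1,1)\}$ and $\mathcal B=\{1,2\}^2$, with center 2. For part 3, take $\mathcal A=\{(1,1)\}$ and $\mathcal B=\{(1,1),(-1,1)\}$, with center 1. In both cases apply Theorem 7 with $\eta\le0.005$. ∎

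### A.4. The Well-Conditioned Lower Bound

Let $\varphi$ again be a sparse formula, with expansion (1). No blocks are needed here.

**Lemma 14** *In polynomial time one can construct a symmetric matrix $A$, indexed by $0,1,\dots,n+1$, with the following properties. Its diagonal entries and $A_{0,n+1}$ are zero, and all other entries are positive integers of size $n^{O(1)}$. For $S\subseteq[n]$, the value $u(S)$ is computable in polynomial time from the numbers*
$$F_\ell(S)=A_{0,S}\,A_{S,S}^{\ell-2}\,A_{S,n+1},\qquad 2\le\ell\le k+1.$$

**Proof** Greedily color the terms with colors $1,\dots,q$, where $q=O(1)$, so that intersecting terms have different colors and the color of $J$ determines $|J|$ and $u_J$.

Build a multigraph as follows. For each term $J=\{i_1<\dots<i_r\}$, add the path $0,i_1,\dots,i_r,n+1$ in the color of $J$. Add an edge of color 0 between every two distinct vertices except the pair $\{0,n+1\}$. Any two vertices are joined by at most one edge of each color.

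Put $Q_1=((q+1)n)^{k+1}+1$, and give each edge of color $j$ the weight $Q_1^{(k+2)^j}$. Let $A$ be the weighted adjacency matrix. Then $F_\ell(S)$ is the total weight of the walks of length $\ell$ from $0$ to $n+1$ with interior in $S$.

For $\ell\le k+1$ there are fewer than $Q_1$ such walks. So the base-$Q_1$ digits of $F_\ell(S)$ count the walks by the exponent of their weight. That exponent, written in base $k+2$, gives the number of edges of each color.

Suppose that the terms of color $j$ have size $r$. They are disjoint, so the walks of length $r+1$ that use only color $j$ correspond exactly to the terms of color $j$ contained in $S$. We can therefore read off the number of these terms for each $j$, and evaluate (1). ∎

**Proof of Theorem 9** *Step 1: the matrix.* Let $\alpha\ge2$ be the largest row sum of $A$. Put $R=1000\alpha^{k+2}$ and $\delta=R^{-k-1}$. Define $F_\ell(S)$ as in Lemma 14 for all $\ell\ge2$, so that $0\le F_\ell(S)\le\alpha^\ell$. The integer
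$$F(S)=\sum_{\ell=2}^{k+1}R^{k+1-\ell}F_\ell(S)<R^k$$
has base-$R$ digits $F_2(S),\dots,F_{k+1}(S)$. By Lemma 14, we can list in polynomial time a set $\mathcal T\subseteq\{0,\dots,R^k-1\}$ such that $S$ satisfies $\varphi$ exactly when $F(S)\in\mathcal T$. We test the assignments $\emptyset$ and $[n]$ directly, and so may assume that neither satisfies $\varphi$.

For $\tau\in\mathcal T$, define $\Sigma$ on $X,Y,M,Z_1,\dots,Z_n$ with unit diagonal and
$$\Sigma_{XY}=\tfrac1{10},\qquad\Sigma_{XM}=(\tau+\tfrac12)\delta,\qquad\Sigma_{YM}=(\tau-\tfrac12)\delta,$$
$$\Sigma_{XZ_i}=\Sigma_{YZ_i}=\frac{A_{0i}}R,\qquad\Sigma_{MZ_i}=\frac{A_{i,n+1}}R,\qquad\Sigma_{Z_iZ_j}=-\frac{A_{ij}}R\quad(i\ne j).$$

Apart from the diagonal and the entry $\Sigma_{XY}$, each row has absolute sum at most $2\alpha/R\le10^{-3}$. Hence the eigenvalues lie in $[0.89,1.11]$, and all conditional variances lie in $[0.89,1]$. All entries are integer multiples of $\delta/2$. This proves property 2.

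If neither $\Sigma_{U,S}$ nor $\Sigma_{V,S}$ contains the entry $\Sigma_{XY}$, where $U,V\notin S$, then
$$|\sigma_{UV\cdot S}-\Sigma_{UV}|\le\frac{(2\alpha/R)^2}{0.89}\le\frac1{400R}. \tag{6}$$
In particular, for $S$ avoiding $X$ and $Y$, both $\beta=\beta(S)$ and $\beta'=\sigma_{XY\cdot S}/\sigma_{YY\cdot S}$ lie in $[0.09,0.11]$.

*Step 2: adding one covariate.* Let $S$ avoid $X$ and $Y$, and let $V\notin S\cup\{X,Y\}$. Write $SX$ for $S\cup\{X\}$, and similarly $SY$. The omitted variable formula (Cochran, 1938) states that
$$\beta(S)-\beta(S\cup\{V\})=\frac{\sigma_{XV\cdot S}}{\sigma_{XX\cdot S}}\cdot\frac{\sigma_{YV\cdot SX}}{\sigma_{VV\cdot SX}}. \tag{7}$$
Consider the four partial covariances
$$\sigma_{XV\cdot S},\qquad\sigma_{XV\cdot SY}=\sigma_{XV\cdot S}-\beta'\sigma_{YV\cdot S},\qquad\sigma_{YV\cdot S},\qquad\sigma_{YV\cdot SX}=\sigma_{YV\cdot S}-\beta\sigma_{XV\cdot S}. \tag{8}$$

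If $V=Z_i$, then (6) shows that all four are at least $0.88A_{0i}/R$. So (7) is positive.

If $V=M$, identify $S$ with a subset of $[n]$. Expanding $(\mathrm{Id}-A_{S,S}/R)^{-1}$ gives $\sigma_{XM\cdot S}=\delta x$, where
$$x=\tau+\tfrac12-F(S)-e,\qquad 0\le e=\sum_{\ell\ge k+2}R^{k+1-\ell}F_\ell(S)\le\tfrac1{500}.$$
After division by $\delta$, the four quantities in (8) are
$$x,\qquad(1-\beta')x+\beta',\qquad x-1,\qquad(1-\beta)x-1.$$
There are three cases.

- If $F(S)<\tau$, then $x\ge1.498$, and all four exceed $1/4$.
- If $F(S)>\tau$, then $x\le-1/2$, and all four are below $-1/4$.
- If $F(S)=\tau$, then $x\in[0.498,0.5]$. The first two exceed $1/4$, and the last two are below $-1/4$.

Thus (7) is positive unless $V=M$ and $F(S)=\tau$. In that case it is at most $-\delta^2/16$.

*Step 3: the remaining properties.* Step 2 covers all partial covariances between a vertex in $\{X,Y\}$ and a vertex outside it. Inequality (6) covers all other pairs. Every partial correlation therefore has absolute value at least $\delta/4$. This proves property 3 and faithfulness to the complete DAGs, which is property 1.

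By Step 2, $\beta$ decreases whenever some $Z_i$ is added. Since $F(\emptyset)\ne\tau$ and $F([n])\neq\tau$, it also decreases when $M$ is added to $\emptyset$ or to $\{Z_1,\dots,Z_n\}$. Hence $\beta$ is largest at the empty set and smallest at the full set. This proves property 4.

*Step 4: the reduction.* By Lemma 3, the valid pairs in a complete graph are exactly those with $S\subseteq T$. Every indirect effect $\beta(S)-\beta(T)$ is thus a sum of increments (7), and every increment is itself an indirect effect. So $\min IE\le-\delta^2/16$ if $F(S)=\tau$ for some $S$, and $\min IE=0$ otherwise.

We have $p=n+3$, and both $1/\delta$ and $|\mathcal T|$ are polynomial in $n$. Take $k$ from SETH for $\varepsilon/3$, and apply Lemma 10 with $\varepsilon'=\varepsilon/2$. Running the supposed algorithm for every sparse formula and every $\tau\in\mathcal T$ decides $k$-CNF satisfiability in time $O^*(2^{(1-\varepsilon/2)n})$. This contradicts the choice of $k$. ∎
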